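# The Price of Asymmetry: Sharp Last-Iterate Constants for Learning-Rate Schedules in Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which methods the convex last-iterate bound used in learning-rate scheduling is the true worst-case loss. For `SGD` it is too large by a factor of two. We show that it is asymptotically exact for exponentiated gradient under the linear-decay, `cosine` and `wsd` schedules. The best last-iterate error of this method over *all* schedules is $(2+o(1))\sqrt{2\ln d/T}$, twice the classical guarantee for the averaged iterate. Among coordinate-wise mirror maps, the bound is exact if and only if the symmetry coefficient of the Bregman divergence is zero. Within this family, `SGD` is the only method whose last iterate can match the averaged guarantee, and every factor between one and two occurs.

## 1 Introduction

Schaipp et al. (2025) observed that a last-iterate bound of Defazio et al. (2023) predicts how learning-rate schedules behave in large model training. They checked numerically that the worst case of gradient descent has the same shape as this bound. They also extended the bound to mirror descent, as a step towards the optimizers used in practice.

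The bound does not have the right level for `SGD`. With tuned linear decay it is asymptotically $2DG/\sqrt T$, whereas the worst case is $DG/\sqrt T$ (Zamani & Glineur, 2023). Since the same formula holds for every mirror map, it is natural to ask: *is there a method for which the bound is exact, and what decides this?*

**Summary and contributions.** The answer depends on the asymmetry of the Bregman divergence.

1. If the divergence has symmetry coefficient $\alpha\in[0,1]$, the bound can be divided by $1+\alpha$, up to a last-step term (Theorem 3.1).
2. We give matching lower bounds for exponentiated gradient, for every coordinate-wise geometry with $\alpha=0$, and for an explicit geometry at each other value of $\alpha$ (Theorem 3.2 and Corollary 3.4).
3. In these cases no schedule, however irregular, asymptotically improves on linear decay (Theorem 4.1).
4. We also find the sharp error without cooldown. At the usual step size, exponentiated gradient attains three quarters of the logarithmic term of the bound (Theorem 3.5).

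**Setup.** Let $\psi$ be a closed proper function on $\mathbb R^d$ that is $1$-strongly convex with respect to a norm $\|\cdot\|$. We minimize $f(x)=\mathbb E_s[f(x,s)]$ over $X=\operatorname{dom}\psi$ by mirror descent in its dual form,

$$x_t=\nabla\psi^*(u_t),\qquad u_{t+1}=u_t-h_tg_t,\qquad g_t\in\partial f(x_t,s_t).\tag{1}$$

The samples $s_t$ are i.i.d. The step size $h_t=\gamma\eta_t>0$ is the product of a base learning-rate and a schedule. We write the Bregman divergence as

$$B(z;u):=\psi(z)+\psi^*(u)-\langle u,z\rangle .$$

Our lower bounds concern two kinds of geometry.

- *Exponentiated gradient* (`EG`; Kivinen & Warmuth, 1997). Here $\psi$ is the negative entropy on the simplex, the norm is $\ell_1$, and $u_1=0$.
- *Link geometries.* Here $\nabla\psi^*$ applies one non-decreasing function $\sigma$, the *link*, to each coordinate. The norm is Euclidean, and $\sigma$ is normalized to have Lipschitz constant exactly one. The identity link gives `SGD`. Clipping gives lazy projection onto a box (Nesterov, 2009), and $\tanh$ gives the binary entropy.

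**Notation.** Let $R_t:=\sum_{j=t}^Th_j$ and $p_+:=\max\{p,0\}$. Limits are taken along sequences of problems in which the link (or `EG`) is fixed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants.

## 2 Related Work

**Last-iterate convergence.** Standard schedules lose a logarithmic factor (Harvey et al., 2019). Horizon-dependent schedules remove it (Jain et al., 2021), while horizon-free ones must lose a power of the logarithm (Kornowski & Shamir, 2026). Upper bounds for mirror descent are given by Liu & Zhou (2024), Schaipp et al. (2025) and Ma & Chen (2026). We know of no lower bound that matches their constants.

**Exact Euclidean rates.** Zamani & Glineur (2023) found the exact rates of the subgradient method with constant steps and with linear decay. Condat & Richtárik (2026), extending work of Grimmer and Shen, found the exact rate of proximal `SGD` for a broad class of schedules, in a model with a smooth loss and bounded variance. Our upper bound uses the moving comparator of Zamani & Glineur, which Liu & Zhou carried over to Bregman divergences. We phrase it with a Moreau envelope, as Condat & Richtárik do. The new ingredient there is the link to symmetry. Our main contribution is the lower bounds.

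**Bregman geometry and hard instances.** The symmetry coefficient is due to Bauschke et al. (2017). For relatively smooth problems, Dragomir et al. (2022) showed that the standard rate is exact when the adversary also picks the mirror map. De Marchi et al. (2026) give tight rates for logarithmic barriers. In our setting the mirror map is fixed, and the difficulty is the term caused by non-vanishing subgradients. A Euclidean construction in which an oscillating coordinate drives a slow one appears in arXiv:2612.11644, building on Beretta et al. (2026). We use a mechanism of this type that loses no constant factor, in non-Euclidean geometry and with varying steps.

## 3 Convergence Results

We make two assumptions.

- **(A1)** Each $f(\cdot,s):\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz with respect to $\|\cdot\|$.
- **(A2)** Some minimizer $x_\star$ of $f$ on $X$ satisfies $B(x_\star;u_1)\le\Delta$.

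For Lipschitz constant $G$, replace $h_t$ by $Gh_t$ and multiply all errors by $G$. For `SGD` we have $\Delta=D^2/2$. For `EG` we always take $\Delta=\ln d$, so that (A2) holds automatically.

Let $W_T$ be the supremum of $\mathbb E[f(x_T)-f(x_\star)]$ over all such problems and all non-anticipating choices of subgradients. For a link geometry, the supremum also runs over $d$ and $u_1$. After exchanging the order of summation, the bound of Schaipp et al. (2025, Thm. F.2) reads

$$\Omega_T:=\frac{\Delta}{R_1}+\sum_{t=1}^{T-1}\frac{h_t^2}{2R_{t+1}}+\frac{h_T}2.\tag{2}$$

All proofs are in the appendix.

### 3.1 Upper Bound

The *symmetry coefficient* is the largest $\alpha\in[0,1]$ such that

$$B(\nabla\psi^*(u);v)\ge\alpha\,B(\nabla\psi^*(v);u)\quad\text{for all }u,v.$$

It equals $1$ for `SGD` and $0$ for `EG`. For a link geometry it does not depend on $d$.

**Theorem 3.1.** *For every $\psi$ and all positive step sizes, (A1) and (A2) imply*

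$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{\Omega_T}{1+\alpha}+\alpha h_T.$$

### 3.2 Lower Bound for Schedules with Cooldown

For $a,b\in\mathbb R$ with $\sigma(a)\ne\sigma(b)$, in either order, define the *profile*

$$\pi_{a,b}(v):=\frac{\sigma(a+v(b-a))-\sigma(a)}{\sigma(b)-\sigma(a)}.$$

It is non-decreasing, with value $0$ at $0$ and $1$ at $1$. We measure how much of the area under a profile one rectangle can fill:

$$\rho:=\sup_{a,b}\ \sup_{0<\lambda<1}\frac{(1-\lambda)\,\pi_{a,b}(\lambda)}{\int_0^1\pi_{a,b}}\in(0,1].\tag{3}$$

For `EG` we set $\rho:=1$.

A *cooldown schedule* has the form $\eta_t=\eta(\frac{t-1}T)$, where $\eta$ is a fixed continuous function with $\eta(s)\asymp(1-s)^\beta$ on $[0,1)$ for some $\beta>0$. Examples are linear decay, `cosine`, and `wsd` with cooldown fraction $c$, for which $\eta(s)=\min\{1,(1-s)/c\}$.

**Theorem 3.2.** *Fix a cooldown schedule, and consider `EG` or a link geometry. Let $T,\gamma,\Delta$ vary in any way such that $\Delta\to\infty$ and $\Omega_T\to0$. Then*

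$$\rho-o(1)\le\frac{W_T}{\Omega_T}\le\frac1{1+\alpha}+o(1).$$

*The lower bound is obtained with deterministic polyhedral functions.*

The two constants are related as follows.

**Proposition 3.3.** *Every link satisfies $\frac12\le\rho\le\frac1{1+\alpha}$. Moreover:*

1. *$\rho=\frac12$ if and only if $\sigma$ is affine, that is, the method is `SGD`.*
2. *$\rho=1$ if and only if $\alpha=0$. This holds whenever $\sigma$ is bounded above or below.*
3. *The leaky link $\sigma_\kappa(u)=\max\{u,\kappa u\}$, with $\kappa\in[0,1]$, has $\alpha=\sqrt\kappa$ and $\rho=1/(1+\sqrt\kappa)$.*

**Corollary 3.4.** *In the setting of Theorem 3.2, `EG` satisfies $W_T\sim\Omega_T$. A link geometry satisfies $W_T\sim\Omega_T$ if and only if $\alpha=0$. The leaky link satisfies $W_T\sim\Omega_T/(1+\sqrt\kappa)$.*

The hard instance gives a meaning to each term of (2). One variable oscillates between the walls of a narrow wedge. Each round trip takes two steps of size about $h$, and pushes a second variable a further Bregman distance $h^2$ from its optimum. A gentle slope pulls that variable back during the remaining steps.

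A distance $Q$ stored at time $t$ can leave a final loss of about $\rho Q/R_t$. In Euclidean geometry, the worst slope lets the variable return halfway. With a saturating link, the dual variable returns almost all the way while the primal variable barely moves.

> **Takeaway:** The bound is twice the worst case for `SGD`, and it is the worst case for `EG` and for lazy projection onto a box.

### 3.3 The Constant Schedule

For $h_t=\gamma$ and $T\to\infty$, we have $\Omega_T\sim\frac{\Delta}{\gamma T}+\frac\gamma2\ln T$.

**Theorem 3.5.** *Let $h_t=\gamma$, $\Delta\to\infty$ and $\Omega_T\to0$.*

1. *For the leaky link, $W_T\sim\Omega_T/(1+\sqrt\kappa)$.*
2. *For `EG`, if also $\ln d/\ln^2T\to\infty$, then*
$$W_T\sim\frac{\ln d}{\gamma T}+\frac\gamma2\ln\big(T\sqrt\gamma\big).$$

For $\gamma=T^{-1/2+o(1)}$, the last logarithm is asymptotic to $\frac34\ln T$. The reason is that `EG` cannot change its weights much in fewer than about $1/\gamma$ steps. The final steps therefore see a nearly symmetric divergence and count only half.

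## 4 Applications

### 4.1 The Best Possible Schedule

With a tuned constant step, the averaged iterate has error at most $\sqrt{2\Delta/T}$ in every geometry (Beck & Teboulle, 2003; Nesterov, 2009). For `SGD`, linear decay gives the last iterate the same guarantee. To see whether some schedule does this in other geometries, let $W_T^\star$ be the infimum of $W_T$ over all $h_1,\dots,h_T>0$.

**Theorem 4.1.** *Consider `EG` or a link geometry. If $\Delta\to\infty$ and $T/\Delta^3\to\infty$, then*

$$2\rho-o(1)\le\frac{W_T^\star}{\sqrt{2\Delta/T}}\le\frac2{1+\alpha}+o(1).$$

*Linear decay with $\gamma=\sqrt{2\Delta/T}$ achieves the upper bound. In particular, `EG` has $W_T^\star\sim2\sqrt{2\ln d/T}$.*

By Proposition 3.3, the ratio stays bounded away from one for every non-affine link. For the leaky links it tends to $2/(1+\sqrt\kappa)$, which covers $[1,2]$.

> **Takeaway:** Among link geometries, a schedule can fully replace averaging only for `SGD`. With its best schedule, `EG` needs four times as many steps to reach the averaged guarantee.

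### 4.2 Learning-Rate Transfer

Suppose that $\rho=1/(1+\alpha)$. Then Theorem 3.2 makes $W_T/\Omega_T$ converge to one constant for all cooldown schedules. The convergence is uniform for $\gamma$ within any fixed factor of the minimizer $\gamma^\star$ of (2). On this range, tuning the bound is asymptotically the same as tuning the true worst case.

For `wsd`, formula (8) in the appendix gives

$$\Omega_T\sim\frac{2\Delta}{(2-c)\gamma T}+\gamma\Big(1+\tfrac12\ln\tfrac{2-c}c\Big),\qquad\frac{\gamma^\star(1)}{\gamma^\star(c)}\to\sqrt{(2-c)\Big(1+\tfrac12\ln\tfrac{2-c}c\Big)}.$$

At $c=0.2$ the ratio is about $1.94$, in line with the factor $e^{0.7}$ of Schaipp et al. (2025). Their transfer rule is thus worst-case optimal on this range for `SGD`, `EG` and all leaky links, although the worst-case losses differ.

## 5 Limitations

The lower bounds are asymptotic and use a growing dimension. Each instance is built for one deterministic schedule and one horizon, and it chooses subgradients adversarially at kinks. We do not claim that one problem follows the bound at all times, and our results do not cover `Adam`. For links with $\rho<1/(1+\alpha)$, we only locate the constant in an interval. We have not tried to optimize the growth conditions in Theorems 3.5 and 4.1.

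## 6 Conclusion

The factor of two by which the scheduling bound exceeds the worst case of `SGD` is attained by exponentiated gradient, and no schedule removes it. Among coordinate-wise methods, it is attained exactly when the symmetry coefficient vanishes, and it disappears entirely only for `SGD`.

# Appendix

Appendix A contains the lemmas for the upper bounds, and Appendix B constructs the hard instances. Appendix C proves the main results, except for Theorem 3.5, which is proved in Appendix D.

## A Auxiliary Lemmas

We use two standard consequences of strong convexity: $\psi^*$ is $1$-smooth in the dual norm, and $B(z;u)\ge\frac12\|z-\nabla\psi^*(u)\|^2$.

**Lemma A.1.** *Let $x=\nabla\psi^*(u)$, $z\in X$ and $\theta=1+\alpha$. Then*

$$B(x+\lambda(z-x);u)\le\lambda^\theta B(z;u)\quad\text{for all }\lambda\in(0,1].\tag{4}$$

*Proof.* Put $z_\lambda=x+\lambda(z-x)$ and $\varphi(\lambda)=B(z_\lambda;u)$. The function $\varphi$ is convex and continuous.

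If $z$ is in the relative interior of $X$, so is $z_\lambda$, and there is $v\in\partial\psi(z_\lambda)$. Wherever $\varphi$ is differentiable,

$$\lambda\varphi'(\lambda)=\langle v-u,z_\lambda-x\rangle=B(z_\lambda;u)+B(x;v)\ge\theta\varphi(\lambda).$$

Hence $\lambda^{-\theta}\varphi(\lambda)$ is non-decreasing, which gives (4).

For any other $z\in X$, approach $z$ along a segment from the relative interior. The right side of (4) is continuous along this segment, and the left side is lower semicontinuous. ∎

For $\mu>0$, define the envelope $V_\mu(u):=\min_{z\in X}\{f(z)+B(z;u)/\mu\}$.

**Lemma A.2.** *Let $\mu'>0$, $\theta\ge1$ and $\mu=\mu'+\theta h_t$. Suppose that (4) holds for $u=u_t$ and the minimizer $z$ in $V_\mu(u_t)$. Then, conditionally on the past,*

$$\mathbb E\,V_{\mu'}(u_{t+1})\le V_\mu(u_t)+\frac{h_t^2}{2\mu'}.$$

*Proof.* Let $\lambda=\mu'/(\mu'+h_t)$ and $z'=\lambda z+(1-\lambda)x_t$. Smoothness of $\psi^*$ and (A1) give

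$$\mathbb E\,B(z';u_{t+1})\le B(z';u_t)-h_t\big(f(x_t)-f(z')\big)+h_t^2/2.$$

Add $\mu'f(z')$, and use (4) and $(\mu'+h_t)f(z')\le\mu'f(z)+h_tf(x_t)$. This yields

$$\mu'\,\mathbb E\,V_{\mu'}(u_{t+1})\le\mu'f(z)+\lambda^\theta B(z;u_t)+h_t^2/2.$$

Bernoulli's inequality gives $\lambda^{-\theta}\ge1+\theta h_t/\mu'=\mu/\mu'$, and the claim follows. ∎

For every $z\in X$ we have $f(x_T)-f(z)\le\|x_T-z\|\le\mu/2+B(z;u_T)/\mu$. Thus $f(x_T)\le V_\mu(u_T)+\mu/2$. If Lemma A.2 applies to $(\mu,\mu')=(\mu_t,\mu_{t+1})$ for all $t<T$, telescoping gives

$$\mathbb E[f(x_T)-f(x_\star)]\le\frac\Delta{\mu_1}+\sum_{t<T}\frac{h_t^2}{2\mu_{t+1}}+\frac{\mu_T}2.\tag{5}$$

## B Construction of the Hard Instances

### B.1 Components

All losses below are deterministic, convex and non-negative, with minimum zero on $X$. It suffices to check $\|g_t\|_*\le1$ along the run. Indeed, the polyhedral function

$$\max\Big\{0,\ \max_{t\le T}\big[f(x_t)+\langle g_t,\cdot-x_t\rangle\big]\Big\}$$

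then satisfies (A1), admits the same run with the same losses, and vanishes at $x_\star$.

A *component* is a copy of the geometry in some dimension, together with a starting point $u_1$ and a vector $e$. Its *output*, *response* and *cost* are

$$p(x)=\langle e,x-x_1\rangle,\qquad P(\ell)=p\big(\nabla\psi^*(u_1+\ell e)\big),\qquad\nu=\|e\|_*.$$

The response is continuous and non-decreasing, with $P(0)=0$. We call $\ell$ the *state*.

For links, we combine components by concatenating their coordinates. For `EG`, we take the product of their index sets and regard each $e$ as a function of its own factor. The iterates are then product distributions.

In both cases, let the loss be a convex function of the outputs. A subgradient entry $a$ for one output changes that component's state by $-h_ta$ and leaves the other states unchanged. It contributes at most $\nu|a|$ to $\|g_t\|_*$.

**Dimension for `EG`.** We take vectors $e$ whose entries sum to zero, and write each constant as a multiple of $\langle\mathbf 1,x\rangle$. Adding multiples of $\mathbf 1$ to $g_t$ does not affect the iterates. With these conventions, all our losses are positively homogeneous.

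Such an instance can be padded to any larger dimension by using the loss $f(x)+\langle\mathbf 1,w\rangle$ and the subgradients $(g_t,\mathbf 1)$. The old coordinates become positive multiples of $x_t$, so $g_t$ remains a subgradient there. The new final loss is a convex combination of $1$ and $f(x_T)=\langle g_T,x_T\rangle\le1$, so it is no smaller. Hence it suffices to use at most $d$ indices.

**Oscillators.** Fix $0<\tau\le\varepsilon\le\frac14$. There is a component of cost $1$, called an *oscillator*, whose response $Y$ satisfies

$$(1-\varepsilon)v\le Y(v)\le v\qquad\text{for }0\le v\le\bar h,$$

for some $\bar h>0$. For a link, use one coordinate, started at a point where $\sigma'>1-\varepsilon$. For `EG`, use $e=(1,-1)$, so that $Y=\tanh$.

**Reservoirs.** A component is a *$(Q,r)$-reservoir* if there are $0<L'<L$ with

$$P(L)\le1,\quad P(-\tau L)\ge-\varepsilon,\quad\int_0^LP+4\varepsilon L\le Q,\quad(L-L')P(L')\ge rQ.\tag{6}$$

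In particular $L\le Q/(4\varepsilon)$. Decreasing $\tau$ preserves (6).

**Lemma B.1.** *Let $0<r<\rho$. For every small enough $\varepsilon$ there are $\tau,Q_0,\nu_0$ such that a $(Q,r)$-reservoir of cost at most $\nu_0$ exists for every $Q\ge Q_0$. For `EG`, its dimension does not depend on $Q$.*

*Proof.* For a link, choose $\pi=\pi_{a,b}$ and $\lambda$ with ratio greater than $r$ in (3). For small $\varepsilon$ we have $(1-\lambda)\pi(\lambda)>r(\int_0^1\pi+4\varepsilon)$. Choose $\tau$ with $\pi(-\tau)\ge-\varepsilon$.

With $\omega=\sigma(b)-\sigma(a)$, take $N$ coordinates and

$$u_1=a\mathbf 1,\qquad e=\frac{\mathbf 1}{N\omega},\qquad L=N(b-a)\omega,\qquad L'=\lambda L.$$

Then $P(vL)=\pi(v)$ and $\nu=1/(\sqrt N|\omega|)$. Let $N$ be the largest integer with $L(\int_0^1\pi+4\varepsilon)\le Q$. Then (6) holds for large $Q$.

For `EG`, take $n=\lceil1/\varepsilon\rceil$ indices and $e=\mathbf 1_{\{1\}}-\mathbf 1/n$. The response is

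$$P(\ell)=\frac{\exp(\ell)}{\exp(\ell)+n-1}-\frac1n\in[-\varepsilon,1].$$

Fix $L'$ with $P(L')\ge1-2\varepsilon$, and let $L=Q/(1+4\varepsilon)$. Then (6) holds for small $\varepsilon$ and large $Q$. ∎

### B.2 Filling a Reservoir

**Lemma B.2 (pump).** *Let $I\subseteq\{1,\dots,T-1\}$, $0<h\le\bar h$ and $R\ge R_{\min I}$. Assume that*

$$h_t\ge h\ \text{ for }t\in I,\qquad\sum_{t=\min I}^{\max I}h_t\le\tau R.$$

*Put $Q=(1-\varepsilon)^6h^2(|I|-1)/2$, and suppose that a $(Q,r)$-reservoir of cost $\nu$ exists. Then there is a loss on this reservoir and $J=J(\varepsilon)$ oscillators that vanishes at $x_1$, and a run with final loss at least $rQ/R$ and*

$$\|g_t\|_*\le\frac{\nu Q}{4\varepsilon R}+\Big(1-\varepsilon+\frac{\nu h}\varepsilon+2h\Big)\mathbf 1_{t\in I}.$$

*Proof.* Choose $J$ with $(1-\varepsilon)^{J-2}\le\varepsilon/2$, and let $c_j=(1-\varepsilon)^jh/\varepsilon$ for $1\le j\le J$. For each $q\in[\varepsilon,2]$, some $j$ satisfies

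$$(1-\varepsilon)^3h\le c_jq\le(1-\varepsilon)^2h.\tag{7}$$

Let $p$ and $y_j$ be the outputs of the reservoir and the oscillators. With $\delta=(L-L')/R$, the loss is

$$F=\delta\,p_++\sum_{j=1}^J\max\{0,\ -y_j,\ y_j-c_j(p+2\varepsilon)\}.$$

Write $\ell_t$ for the state of the reservoir, and $p_t=P(\ell_t)$. For the first term, use slope $\delta$ when $\ell_t>0$ and slope $0$ otherwise. We call its effect the *drift*. For the other terms, use the zero subgradient except as described below.

Only the drift will decrease $\ell_t$, and nothing moves before step $\min I$. Hence, for $t\le\max I+1$, we have $\ell_t\ge-\delta\tau R\ge-\tau L$, and so $p_t+2\varepsilon\ge\varepsilon$. The zero subgradient is therefore valid at these times for every oscillator at state $0$.

*Round trips.* Group consecutive elements of $I$ into disjoint pairs. Treat the pairs in order, and stop once the reservoir state reaches $L$.

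Consider a pair $t<t'$. Only the drift moves the reservoir in steps $t,\dots,t'-1$. Thus $q:=p_{t'}+2\varepsilon$ is determined at time $t$, and $q\in[\varepsilon,2]$ because $\ell_{t'}<L$. Choose $j$ as in (7), and $v\in[0,(1-\varepsilon)h]$ with $Y(v)=c_jq$. Then $v\ge c_jq$.

- At time $t$ we have $y_j=0$, so the pieces $0$ and $-y_j$ are active. Use $v/h_t$ times the gradient of $-y_j$. The oscillator moves to state $v$.
- At times $t<i\le t'$ we have $p_i\ge p_{t'}$, so $0\le y_j=c_jq\le c_j(p_i+2\varepsilon)$. The zero piece stays active.
- At time $t'$ the third piece is active too. Use $v/h_{t'}$ times its gradient. The oscillator returns to state $0$, and the reservoir state gains $vc_j$.

Both multipliers lie in $[0,1-\varepsilon]$, so these are subgradients.

*The state reaches $L$.* The function $\Phi(\ell)=\int_0^\ell(P+2\varepsilon)$ is convex, so

$$\Phi(\ell_{t+1})-\Phi(\ell_t)\ge(p_t+2\varepsilon)(\ell_{t+1}-\ell_t).$$

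While $\ell_t<L$, the drift contributes at least $-2\delta h_t$ to the right side. Each round trip contributes $vc_jq\ge(1-\varepsilon)^6h^2$. If the state stayed below $L$ through time $\max I+1$, then (6) would give

$$\Phi(\ell_{\max I+1})\ge Q-2\tau L\ge\Phi(L).$$

This is impossible, since $\Phi$ is strictly increasing on $[-\tau L,\infty)$.

*Conclusion.* After the state reaches $L$, it loses at most $\delta R=L-L'$. It therefore stays at least $L'$, and the zero subgradients remain valid. The final loss is at least $\delta P(L')\ge rQ/R$.

The norm bound follows from $\delta\le Q/(4\varepsilon R)$ and $c_j\le h/\varepsilon$. The term $2h$ accounts for writing the constant $2\varepsilon c_j$ homogeneously in the case of `EG`. ∎

### B.3 Combining Pumps

For a family of pumps with disjoint sets $I$, define the *overhead*

$$\sum_{\text{pumps}}\frac{\nu Q}{4\varepsilon R}+\max_{\text{pumps}}\Big(\frac{\nu h}\varepsilon+2h\Big).$$

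The sum of their losses has $\|g_t\|_*\le1-\varepsilon+\text{overhead}$.

**Lemma B.3.** *Fix $0<r<\rho$ and $\varepsilon$. Let $\Delta\to\infty$ and $S\ge R_1$, with $\Delta/S\to0$. Consider a possibly empty family of pumps with overhead at most $\varepsilon/2$. For `EG`, assume that its dimension $d'$ satisfies $\ln d'=o(\ln d)$. Then eventually $W_T$ is at least $r\Delta/S$ plus the sum of the pumps' final losses.*

*Proof.* We add one further block of coordinates (for `EG`, one further factor).

For a link, take $a,b,\lambda,e,L$ as in Lemma B.1, now with the largest $N$ such that $L\int_0^1\pi\le\Delta$. Start at $b\mathbf 1=a\mathbf 1+Le$, and use the loss

$$\delta\,\langle e,x-\sigma(a)\mathbf 1\rangle_+,\qquad\delta=(1-\lambda)L/S.$$

The final dual point is $a\mathbf 1+\ell e$ with $\ell\ge\lambda L$. So the final loss is at least $\delta\pi(\lambda)$, which eventually exceeds $r\Delta/S$. Let $x_\star$ equal $\sigma(a)\mathbf 1$ on this block and $x_1$ elsewhere. Then $B(x_\star;u_1)=L\int_0^1\pi\le\Delta$.

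For `EG`, take $n=\lfloor d/d'\rfloor$ indices, so that $\ln n\sim\Delta$. Fix $r'\in(r,1)$. Give loss $\delta=r'\ln n/S$ to all indices but one, and loss zero to the remaining one. The final odds of the costly indices are at least $(n-1)n^{-r'}\to\infty$. Hence the final loss is $(1-o(1))\delta$.

In both cases the added subgradient has norm $O(\Delta/S)$, which is eventually below $\varepsilon/2$. ∎

**Lemma B.4.** *Fix $0<r<\rho$ and $M>1$. Let $\Delta,S$ be as in Lemma B.3, and let $\xi\to0$ be positive with $T\xi^2\to\infty$. Put*

$$\mathcal G=\Big\{t<T:\ \frac{h_t}\xi\ \text{ and }\ \frac{R_t}{T\xi}\ \text{ lie in }[1/M,M]\Big\}.$$

*Then*

$$W_T\ge r\Big(\frac\Delta S+\sum_{t\in\mathcal G}\frac{h_t^2}{2R_t}\Big)-o(\xi).$$

*Proof.* Fix $r'\in(r,\rho)$, and apply Lemma B.1 to $r'$ with $\varepsilon$ so small that $(1-\varepsilon)^9r'\ge r$. Partition $\mathcal G$ into a bounded number of classes $I$ such that

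$$\min_Ih_t\ge(1-\varepsilon)\max_Ih_t,\qquad\min_IR_t\ge(1-\tau/2)\max_IR_t.$$

For each class, put $h=\min_Ih_t$ and $R=R_{\min I}$. Eventually $h\le\bar h$ and

$$\sum_{t=\min I}^{\max I}h_t\le\tau R/2+M\xi\le\tau R.$$

The number $Q$ in Lemma B.2 satisfies

$$\frac QR\ge(1-\varepsilon)^9\sum_{t\in I}\frac{h_t^2}{2R_t}-\frac{h^2}{2R}.$$

Discard the classes with $Q<Q_0$. These classes and the terms $h^2/(2R)$ cost $O(1/(T\xi))=o(\xi)$ in total. Build a pump for each remaining class. The overhead is $O(\xi)$, and for `EG` the dimension $d'$ is bounded. Lemma B.3 concludes the proof. ∎

## C Missing Proofs

**Proof of Theorem 3.1.** By Lemmas A.1 and A.2, inequality (5) holds with $\mu_t=\theta R_t$ and $\theta=1+\alpha$. Its right side equals $\Omega_T/\theta+(\theta-1/\theta)h_T/2$, and $(\theta-1/\theta)/2\le\alpha$. ∎

**Proof of Theorem 3.2.** For a cooldown schedule, $R_t\asymp(T+1-t)h_t$, and hence

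$$h_t^2/R_{t+1}\asymp\gamma\,(T+1-t)^{\beta-1}T^{-\beta}.$$

So $\Omega_T\asymp\Delta/(\gamma T)+\gamma$, and the assumptions imply $\gamma\to0$ and $T\to\infty$. Moreover, $h_T=o(\gamma)$, and the last $\zeta T$ terms of the sum in (2) contribute $O(\gamma\zeta^\beta)$. The other terms form a Riemann sum, which gives

$$\Omega_T\sim\frac{\Delta}{\gamma T\int_0^1\eta}+\frac\gamma2\int_0^1\frac{\eta(s)^2}{\int_s^1\eta}\,ds.\tag{8}$$

The upper bound now follows from Theorem 3.1.

For the lower bound, pass to a subsequence on which $T\gamma^2$ is bounded or tends to infinity. In the first case $\Omega_T\sim\Delta/R_1$, and Lemma B.3 with $S=R_1$ and no pumps suffices.

In the second case, apply Lemma B.4 with $\xi=\gamma$ and $S=R_1$. For fixed $\zeta$ and large $M$, the set $\mathcal G$ contains all $t\le(1-\zeta)T$. On this range $R_{t+1}/R_t\to1$ uniformly. Thus $W_T/\Omega_T\ge r-O(\zeta^\beta)-o(1)$. Let $\zeta\to0$ and $r\to\rho$. ∎

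**Proof of Proposition 3.3.** The inequality $\rho\le1/(1+\alpha)$ follows from Theorem 3.2.

*(1)* Suppose $\rho\le\frac12$. Taking $\lambda=\frac12$ in (3) gives $\pi_{a,b}(\frac12)\le\int_0^1\pi_{a,b}$. Since $\pi_{b,a}(v)=1-\pi_{a,b}(1-v)$, the reverse inequality holds too.

So the mean of $\sigma$ over every interval equals its value at the midpoint. (This is trivial if the endpoint values agree.) A continuous function with this property is affine. Affine links have $\pi(v)=v$ and $\rho=\frac12$. This also proves $\rho\ge\frac12$ for all links.

*(2)* In one dimension, $B(\sigma(a);b)=\int_a^b(\sigma(u)-\sigma(a))\,du$. Therefore

$$\alpha=\inf_{a,b}\frac{1-\int_0^1\pi_{a,b}}{\int_0^1\pi_{a,b}}.$$

If $\alpha=0$, then for each $\lambda\in(0,1)$ some profile has $\int_0^1(1-\pi)\le\lambda^2$. Monotonicity gives $\pi(\lambda)\ge1-\lambda$, so $\rho\ge(1-\lambda)^2$. Hence $\rho=1$. The converse follows from $\rho\le1/(1+\alpha)$.

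If $\sigma$ is bounded above, fix $a$ with $\sigma(a)<\sup\sigma$ and let $b\to\infty$. Then $\pi_{a,b}\to1$ on $(0,1]$, so $\alpha=0$. The case of a link bounded below is symmetric.

*(3)* By (2) we may assume $\kappa>0$. Take $a=1$, $b=-1/\sqrt\kappa$ and $\lambda=\sqrt\kappa/(1+\sqrt\kappa)$. Then $\pi(\lambda)=\int_0^1\pi=1-\lambda$, so $\rho\ge1/(1+\sqrt\kappa)$.

The divergence is symmetric for two points of the same sign. Any other pair can be scaled to $\{1,-s\}$ with $s>0$. Its two divergences are $s+w$ and $\kappa s+w$, where $w=(1+\kappa s^2)/2\ge\sqrt\kappa\,s$. Since

$$1\ge\frac{\kappa s+w}{s+w}\ge\frac{\kappa+\sqrt\kappa}{1+\sqrt\kappa}=\sqrt\kappa,$$

we have $\alpha\ge\sqrt\kappa$. Both estimates are equalities because $\rho\le1/(1+\alpha)$. ∎

**Proof of Theorem 4.1.** For linear decay, (8) gives $\Omega_T\sim2\Delta/(\gamma T)+\gamma$. With Theorem 3.1, this proves the upper bound.

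For the lower bound, take any sequence of schedules, and put $\xi=\sqrt{\Delta/T}$. We must show $\liminf W_T/\xi\ge2\sqrt2\rho$, so we may assume $W_T\le3\xi$. Since $x_T$ does not depend on $h_T$, we may set $h_T=\xi$. Define

$$U=\min\{R_1,2T\xi\},\qquad\mathcal T=\{t<T:R_{t+1}\le U\}.$$

Passing to a subsequence, assume $U/(T\xi)\to\upsilon\in[0,2]$. Fix $0<r<\rho$ and the constants of Lemma B.1. Below, $A$ is a sufficiently large constant.

*Step 1: eventually $h_t\le A\Delta$ on $\mathcal T$.* Take a $(Q,r)$-reservoir with $Q=7\Delta/r$, so that $L=O(\Delta)$. Suppose that $h_t\ge\nu_0L$ for some $t\in\mathcal T$. Consider the loss

$$\max\{\delta p,\ -Lp/h_t\},\qquad\delta=\frac{L-L'}{2T\xi}=O(\xi).$$

Use slope $0$ before time $t$, slope $-L/h_t$ at time $t$, and slope $\delta$ afterwards. The state jumps to $L$ and then stays at least $L'$. All subgradients eventually have norm at most one. The final loss is at least $rQ/(2T\xi)=3.5\,\xi$, a contradiction.

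In particular, eventually $R_t\le3T\xi$ on $\mathcal T$.

*Step 2: large steps are rare.* Let $n(h)$ count the $t\in\mathcal T$ with $h_t\ge h$. Fix $h_\circ\in(0,\bar h]$ with $(\nu_0/\varepsilon+2)h_\circ\le\varepsilon/4$. We claim that eventually

$$n(h)\le A\Delta/h^2\qquad\text{for all }0<h\le h_\circ.$$

Otherwise, apply Lemma B.2 to $\lceil A\Delta/h^2\rceil$ of these steps, with $R=3T\xi/\tau$. Then $Q\sim(1-\varepsilon)^6A\Delta/2$, and the overhead is at most $\varepsilon/4+O(\xi)$. For large $A$, the final loss is at least $rQ/R>3\xi$, again a contradiction.

*Step 3: almost all step mass lies in $\mathcal G$.* Fix $M\ge3$. Steps 1 and 2 give

$$\sum_{t\in\mathcal T:\,h_t>M\xi}h_t\le M\xi\,n(M\xi)+\int_{M\xi}^{A\Delta}n(h)\,dh\le\frac{2A}M\,T\xi+\frac{A^2\Delta^2}{h_\circ^2}.$$

The last term is $o(T\xi)$ because $\Delta^3/T\to0$. The steps with $h_t<\xi/M$ sum to at most $T\xi/M$, and so do the steps with $R_t<T\xi/M$.

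Put $\zeta=(2A+3)/M$. Eventually, the intervals $[R_{t+1},R_t]$ with $t\in\mathcal G$ cover $[0,U]$ up to a set of measure at most $\zeta T\xi$.

*Step 4: conclusion.* The integral of $x^{-1/2}$ over the uncovered set is at most $2\sqrt{\zeta T\xi}$. Also, $R_{t+1}/R_t\to1$ uniformly on $\mathcal G$. Hence

$$(1+o(1))\sum_{t\in\mathcal G}\frac{h_t}{\sqrt{R_t}}\ge2\sqrt U-2\sqrt{\zeta T\xi}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{t\in\mathcal G}\frac{h_t^2}{2R_t}\ge\frac1{2T}\Big(\sum_{t\in\mathcal G}\frac{h_t}{\sqrt{R_t}}\Big)^2\ge\Big(2\big(\sqrt\upsilon-\sqrt\zeta\big)_+^2-o(1)\Big)\xi.$$

Apply Lemma B.4 with $S=\max\{R_1,T\xi/3\}$, and then let $M\to\infty$. If $\upsilon=2$, we get $\liminf W_T/\xi\ge4r$. If $\upsilon<2$, then eventually $R_1=U$, and

$$\liminf W_T/\xi\ge r\big(\min\{3,1/\upsilon\}+2\upsilon\big)\ge2\sqrt2\,r.$$

Letting $r\to\rho$ completes the proof. ∎

## D Analysis of the Constant Schedule

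We prove Theorem 3.5. Its assumptions imply $\gamma T\to\infty$ and $\gamma\ln T\to0$. Eventually $\ln(T\sqrt\gamma)\ge\frac12\ln T$, so errors of order $\gamma$ are negligible in both parts.

**Upper bounds.** Part (1) follows from Theorem 3.1 and Proposition 3.3.

For `EG`, the minimizer in $V_\mu(u)$ is $z=\nabla\psi^*(u-\mu g)$ for some $g\in\partial f(z)$. With $x=\nabla\psi^*(u)$, this gives $|\ln(z_i/x_i)|\le2\mu$ for every index $i$. The function $\varphi$ from Lemma A.1 has $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(\lambda)=\sum_i\frac{(z_i-x_i)^2}{x_i+\lambda(z_i-x_i)}.$$

This expression varies by a factor of at most $\exp(2\mu)$ on $[0,1]$. Thus $\lambda\varphi'(\lambda)\ge2\exp(-2\mu)\varphi(\lambda)$. For fixed $\theta\in(1,2)$, inequality (4) therefore holds for this $z$ whenever $\mu\le\bar\mu:=\frac12\ln(2/\theta)$.

Set $\mu_T=\gamma$. Let $\mu_t=\mu_{t+1}+\theta\gamma$ if this number is at most $\bar\mu$, and $\mu_t=\mu_{t+1}+\gamma$ otherwise. Lemma A.2 applies at every step. We have $\mu_t\ge R_t$ for all $t$, and $\mu_{T-j}\ge\theta\gamma j$ for $j\le\bar\mu/(2\gamma)-1$. Hence (5) gives

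$$W_T\le\frac{\ln d}{\gamma T}+\frac\gamma2\Big(\frac1\theta\ln\frac1\gamma+\ln(\gamma T)+O(1)\Big).$$

Letting $\theta\to2$ gives the upper bound in part (2).

**Small reservoirs.** We need three more families. In each, $r$ is fixed, and then $\varepsilon$ and $\tau$ are taken small enough.

*(a) Leaky link, $r<\rho$, any $Q>0$, cost $O(Q^{-1/2})$.* Use the construction of Lemma B.1 with $N=1$, and replace $(a,b)$ by $(sa,sb)$ with $s>0$. The profile is unchanged, $L$ scales as $s^2$, and $\nu$ scales as $1/s$.

*(b) `EG`, $r<\frac12$, small $Q$, cost $O(Q^{-1/2})$.* Take $L=Q/(\frac12+4\varepsilon)$, $L'=L/2$ and $e=(1,-1)/\sqrt L$. Then $P(vL)=\tanh(v\sqrt L)/\sqrt L$. This is at most $|v|$ in absolute value and tends to $v$ as $Q\to0$, which gives (6).

*(c) `EG`, $r<1$, $Q\le Q_0$, cost and dimension $O(1/Q)$.* Fix $w$ with $2\exp(-\varepsilon w)\le\varepsilon$. Take $L=Q/(1+4\varepsilon)$, $L'=\varepsilon L$, $n=\max\{2,\lceil w/L\rceil\}$ indices, and $e=\mathbf 1-n\mathbf 1_{\{1\}}$. Then

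$$P(\ell)=1-\frac{n\exp(-n\ell)}{\exp(-n\ell)+n-1}\le1,\qquad w\le nL\le w+2Q_0.$$

Hence $P(L')\ge1-\varepsilon$ and $P(-\tau L)\ge1-\exp(\tau(w+2Q_0))$. This gives (6) for small $\tau$.

**Lower bounds.** Fix a large integer $m_0$, and let $m_{i+1}=\lfloor m_i/(1-\tau)\rfloor$. For each $i$ with $m_{i+1}\le T$, apply Lemma B.2 with

$$I=\{t:m_i<T+1-t\le m_{i+1}\},\qquad h=\gamma,\qquad R=\gamma m_{i+1}.$$

Its step-size conditions hold. For large $m_0$, the $m_i$ grow geometrically, $Q\asymp\gamma^2m_i$, and

$$\frac QR\ge(1-\varepsilon)^8\,\frac\gamma2\ln\frac{m_{i+1}}{m_i}.\tag{9}$$

For a leaky link, use family (a). Each pump adds $O(m_i^{-1/2})$ to the overhead, apart from the common term $2\gamma$. The total is eventually at most $\varepsilon/2$ if $m_0$ is large. The logarithms in (9) sum to $\ln T-O(1)$. Lemma B.3 with $S=R_1$ then gives part (1), as $\varepsilon\to0$ and $r\to\rho$.

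For `EG`, use family (b) while $\gamma m_i\le m_0$. There $Q=O(\gamma)\to0$, and the logarithms in (9) sum to $\ln(1/\gamma)+O(1)$. For the other $i$, use family (c) if $Q\le Q_0$, and Lemma B.1 otherwise. Their logarithms sum to $\ln(\gamma T)+O(1)$.

A pump of these three kinds adds $O(m_i^{-1/2})$, $O(1/(\gamma m_i))$ or $O(\gamma)$ to the overhead, respectively. The total is $O(m_0^{-1/2})+O(\gamma\ln T)$, which is eventually at most $\varepsilon/2$ for large $m_0$. There are $O(\ln T)$ components, each of dimension $O(1/\gamma)=O(T)$. Hence $\ln d'=O(\ln^2T)=o(\ln d)$.

Lemma B.3 with $S=R_1$ now shows that, up to a factor arbitrarily close to one, $W_T$ is at least

$$\frac{\ln d}{\gamma T}+\frac\gamma2\Big(\frac12\ln\frac1\gamma+\ln(\gamma T)\Big)=\frac{\ln d}{\gamma T}+\frac\gamma2\ln\big(T\sqrt\gamma\big).$$

This proves part (2). ∎
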